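\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{Scale-Free Formation Control under Switching Topologies: Symmetric Continuous Memoryless Controllers Are Locally Reparametrized Linear Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which memoryless controllers keep any number of double-integrator vehicles in formation around an accelerating target, under arbitrary switching among connected undirected graphs. Every vehicle applies the same rule to the relative states and accelerations of its unlabeled neighbors. The rule must commute with reflections and permutations of the axes, and must define the accelerations uniquely and continuously. It is otherwise arbitrary. We call it scale-free if the formation is stable, and attracts errors up to a radius independent of the team size, for all small constant target accelerations. We prove that a controller is scale-free exactly when it works for one vehicle and, near the formation, produces the accelerations of Ren's linear consensus law up to a fixed change of the acceleration variable. Consequently, no controller in this class is both scale-free and finite-time convergent. Controllers in the class that ignore the neighbors' accelerations fail to scale even for a target at constant velocity. The remaining nonlinear freedom yields a bounded-input controller that tracks a maneuvering target and preserves connectivity for any team size, under explicit conditions on the target acceleration and the initial data.
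\end{abstract}

\end{frontmatter}

\section{Introduction}
A team of unmanned aerial vehicles (UAVs) escorting a target must hold a formation although its links change and most members cannot see the target. In the solution of Ren \cite{Ren07,Ren08}, each vehicle averages its neighbors' accelerations and adds linear feedback of relative states. The same gains then serve a team of any size. Dutta, Qian, Sun and Pack \cite{Dutta} sought a generic nonlinear version of this law. They placed fractional-power feedback of the Bhat--Bernstein type \cite{BB} on every link, aiming at convergence under time-varying topologies, limited inputs and preserved connectivity. Their proposal raises a basic question: which nonlinear controllers, using the same information, retain the scalability of the linear one?

Finite-time convergence is a main reason for using nonlinear feedback. For single integrators, continuous fractional-power protocols reach consensus in finite time without knowledge of the team size \cite{WX}. Second-order results include homogeneous protocols on fixed graphs \cite{WH}, terminal sliding modes that use neighbors' inputs \cite{Khoo}, and variable structure tracking \cite{CR}. The graph-independent settling time in \cite{PAT} concerns first-order agents that know their own tracking errors.

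Size-independent designs are available with controller states or additional messages \cite{SS,Liu,HT}. On the negative side, Tegling, Bamieh and Sandberg \cite{TBS} proved that linear consensus with fixed gains loses stability in certain growing networks. Their second-order result requires directed graphs. Farnam and Sarlette \cite{FS} ruled out string stability, a disturbance attenuation property, for very general discrete-time controllers on a chain. These are the closest limitations known to us. Neither characterizes the nonlinear controllers that converge at every size.

This work gives such a characterization, locally around the formation, for continuous memoryless rules that respect the symmetries of the axes. No additivity over links, homogeneity, monotonicity or differentiability is assumed. Convergence for all sizes under arbitrary connected switching forces
\[
u_i=h\big(h^{-1}(u_0)-v_i-\lambda x_i\big),
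\]
where $u_0,u_i$ are the accelerations of the target and of UAV $i$, $(x_i,v_i)$ is the formation error, $\lambda>0$, and $h$ is a homeomorphism. This form excludes finite-time convergence, but it allows bounded inputs and connectivity preservation.

Section 2 formulates the problem. Section 3 proves the classification, and Section 4 derives the resulting limitations. Section 5 treats bounded inputs and connectivity. Section 6 concludes.

\section{Problem Description}
\subsection{Multi-agent system and its graph}
The target is vertex $0$ and the UAVs are vertices $1,\dots,n$ of a connected undirected graph $G(t)$. The neighbor set of $i$ is $N_i$. Positions $p_i\in\R^d$, $d\ge1$, satisfy $\ddot p_i=u_i$, with $u_i\in\A=(-U,U)^d$ and $0<U\le\infty$. The planar UAV model of \cite{Dutta} takes this form after feedback linearization, as long as speeds are nonzero.

Given desired offsets $P_i$, with $P_0=0$, put $x_i=p_i-p_0-P_i$. The \emph{error} $z_i=(x_i,v_i)$ obeys
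\begin{equation}\label{dyn}
\dot x_i=v_i,\qquad \dot v_i=u_i-u_0,\qquad z_0=0 .
\end{equation}
UAVs with equal errors and different offsets occupy different positions. We write $|\cdot|$ for the Euclidean norm, $\|z\|=\max_i|z_i|$, and $B_\rho$ for the open ball of radius $\rho$ about $0\in\R^{2d}$. The group $\Gamma$ of signed permutations of the $d$ axes acts on positions, velocities and accelerations.

\subsection{Problem formulation}
A \emph{controller} is a map $\Phi$ from finite nonempty multisets in $\R^{2d}\times\A$ to $\A$, applied as
\begin{equation}\label{law}
u_i=\Phi\big(\{(z_j-z_i,\,u_j)\}_{j\in N_i}\big),\quad i=1,\dots,n .
\end{equation}
The target is treated like any other neighbor. The controller is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\Phi$ commutes with $\Gamma$. For $d=1$, this says that $\Phi$ is odd.
\item[(A2)] On every connected graph $G$, the equations (\ref{law}) have a unique solution $u^G(z,u_0)$, and it is continuous in $(z,u_0)$.
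\end{itemize}
An example is the controller of \cite{Dutta} with unit weights,
\begin{align}\label{dutta}
u_i=\frac1{|N_i|}\sum_{j\in N_i}\big[&u_j-k_1\,\mathrm{sig}(x_i-x_j)^{1+2\tau}\nonumber\\
&-k_2\,\mathrm{sig}(v_i-v_j)^{\frac{1+2\tau}{1+\tau}}\big],
\end{align}
where $\tau>-1/2$ and $\mathrm{sig}(y)^\alpha=\mathrm{sign}(y)|y|^\alpha$ componentwise. The case $\tau=0$ is Ren's law.

A controller \emph{handles $n$ UAVs with radius $r$}, $0<r<U$, if the following hold for all constant $|u_0|\le r$ and all piecewise constant connected $G(t)$.
\begin{itemize}
\item[(S1)] For each $\varepsilon>0$ there is $\delta>0$, independent of $u_0$ and $G(\cdot)$, such that $\|z(0)\|<\delta$ implies $\|z(t)\|<\varepsilon$ for all $t\ge0$.
\item[(S2)] Every solution with $\|z(0)\|\le r$ exists for all time and tends to zero.
\end{itemize}
Borrowing a term used in \cite{Liu}, we call the controller \emph{scale-free} if one radius $r$ serves every $n$. The constant $\delta$, the overshoot and the convergence rate may all depend on $n$.

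\section{Scale-Free Formation Controllers}
\noindent{\bf Theorem 1.} An admissible controller is scale-free if and only if it handles one UAV with some radius and has the following form. There are $\lambda,\rho>0$ and a homeomorphism $h$ between neighborhoods of $0\in\R^d$, commuting with $\Gamma$ and increasing on each axis, such that
\begin{equation}\label{normal}
u_i^G(z,u_0)=h\big(h^{-1}(u_0)-v_i-\lambda x_i\big)
\end{equation}
for every $n$, every connected $G$, and all $\|z\|<\rho$, $|u_0|<\rho$.

\medskip
\noindent{\bf Proof.} Suppose that the controller handles one UAV and satisfies (\ref{normal}). While $\|z\|<\rho$, each $z_i$ solves the one-UAV system. By (S1) for that system, sufficiently small initial errors remain below $\rho/2$, whatever $n$ is. Thus (S1) and (S2) pass to all $n$ with a common radius.

For the converse, fix an admissible controller that is scale-free with radius $r$. We first show that certain unaccelerated UAVs must have errors in a fixed linear subspace, since otherwise switching can sustain an oscillation. We then show that this one constraint determines the controller. Unless stated otherwise, $u_0=0$.

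We repeatedly use a consequence of (A2). In a tree rooted at the target, a \emph{branch} at $i$ consists of $i$, one child of $i$, and the descendants of that child. It is itself a network, with $i$ in the role of the target. Hence its accelerations are a continuous function of $u_i$ and of its errors relative to $z_i$.

\subsection{Steering by switching}
The first lemma is a form of extremal aiming \cite{KS}. It uses only admissibility.

\medskip
\noindent{\bf Lemma 1.} Let $q:\R\to\R^{nd}$ be periodic and $C^2$. Suppose that for all $t$ and all nonzero $\xi\in\R^{nd}$, some tree $G$ satisfies
\begin{equation}\label{aim}
\big\langle\xi,\;u^G\big((q(t),\dot q(t)),0\big)-\ddot q(t)\big\rangle>0 .
\end{equation}
Then for each $\eta>0$, some switching among trees with a positive dwell time has a solution that stays within $\eta$ of $(q,\dot q)$.

\medskip
\noindent{\it Proof.} There are finitely many trees. By compactness, the best one makes the left side of (\ref{aim}) at least $2\gamma|\xi|$, for some $\gamma>0$. Put $e=x-q$ and $w=e+\dot e$, and start from $e=\dot e=0$. As long as $|w|\le\delta\le1$, we have $|e|\le\delta$, $|\dot e|\le2\delta$ and $|\dot w|=|u-\ddot q+\dot e|\le C$, with $C$ independent of $\delta$.

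At time $k\Delta$, select the best tree for $\xi=-w_k$, where $w_k=w(k\Delta)$. If $\delta$ and $\Delta$ are small, uniform continuity gives $\langle w_k,\dot w\rangle\le-\gamma|w_k|$ until the next switch. Therefore
\[
|w_{k+1}|^2\le|w_k|^2-2\gamma\Delta|w_k|+C^2\Delta^2 .
\]
Take $3\delta<\eta$, $C\Delta\le\delta/4$ and $C^2\Delta\le\gamma\delta/2$. If $|w_k|\le\delta/4$, then $|w_{k+1}|\le\delta/2$. If $\delta/4\le|w_k|\le\delta/2$, then $|w_{k+1}|\le|w_k|$. By induction, $|w|\le3\delta/4$ at all times. \hfill$\square$

\subsection{Probes}
A \emph{probe} is a tree with assigned errors and a marked leaf whose parent is a UAV with the same error $c$. These two vertices form the \emph{tip}, said to be at $c$. The \emph{reading} is the acceleration of the parent. A probe is \emph{null} if its reading is zero. The \emph{elementary probe} consists of the target and a tip at $c$. We denote its reading by $F(c)$.

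By (A1) and (A2), $F$ commutes with $\Gamma$. It therefore maps errors along one axis to accelerations along that axis, through an odd function $f:\R^2\to\R$ common to all axes.

\medskip
\noindent{\bf Lemma 2.} (a) For any number of neighbors and $|b|\le r$,
\[
\Phi(\{(0,b),\dots,(0,b)\})=b .
\]
(b) Solutions of $\ddot x=f(x,\dot x)$ with small initial data remain small and tend to zero. Moreover, $f(x,0)<0$ for all small $x>0$.

\medskip
\noindent{\it Proof.} (a) Fix a graph with a UAV of the required degree, and let $u_0=b$. Along a solution tending to zero, $\dot v_i\to u_i^G(0,b)-b$. This limit vanishes because $v_i\to0$. Hence all accelerations equal $b$ when $z=0$.

(b) By (a), both UAVs of an elementary probe have acceleration $F(c)$ for small $c$. The first claim follows from (S1) and (S2) with $n=2$. In particular, $f(x,0)\ne0$ for small $x>0$. If $f(x,0)$ were positive there, a solution starting from rest at a small $x>0$ could never acquire negative velocity, and would not converge. \hfill$\square$

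\medskip
Two operations on probes will be used.

\emph{Extension.} If the reading has norm at most $r$, a chain of any number of UAVs with the error of the tip can be appended to the marked leaf. By Lemma 2(a), they all receive the reading, and no other acceleration changes.

\emph{Grafting.} Take a null probe with tip at $c$, and any probe $T$ with tip at $y$. Let $-T$ be $T$ with its errors negated, which also negates its accelerations. Translate the errors of $T$ and $-T$ by $c$, and identify both roots with the marked leaf of the null probe. Keep all accelerations. The multiset seen by that former leaf is invariant under negation, so oddness gives it acceleration zero, as before. All other equations are unchanged. We obtain a probe with tip at $c+y$ and the reading of $T$.

\medskip
\noindent{\bf Lemma 3.} There are $\epsilon>0$ and a map $K(x,v)=\kappa_1x+\kappa_2v$, with $\kappa_1^2+\kappa_2^2=1$, such that every null probe with all errors in $B_\epsilon$ has its tip in $\ker K$.

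\medskip
\noindent{\it Proof.} Let $L_\epsilon$ be the span of the tips of null probes with errors in $B_\epsilon$. It is $\Gamma$-invariant, so it is the direct sum over the axes of one subspace of $\R^2$. If some $L_\epsilon$ is proper, the lemma follows. Suppose instead that $L_\epsilon=\R^{2d}$ for all $\epsilon$. We construct a solution violating (S2).

Choose $X>0$ so small that the cube $[-X,X]^{2d}$ lies in $B_{r/2}$, that $|F|<r$ on this cube, and that $f(x,0)<0$ on $(0,X]$. Then choose $\omega\in(0,1]$ so small that
\begin{equation}\label{slow}
f<-d\omega^2X\quad\text{on }[X/2,X]\times[-\omega X,\omega X].
\end{equation}
Let $\Omega\subset\R^{2d}$ be the product over the axes of the ellipse $x^2+v^2/\omega^2\le X^2$.

\emph{Step 1. Null probes with errors in $\Omega$ have tips dense in $\Omega$.} Let $c$ be interior to $\Omega$. Choose a basis $w_1,\dots,w_{2d}$ of tips of null probes with errors in $B_\epsilon$, and write $c=\sum_l\theta_lw_l$. Starting from the elementary probe at $0$, graft these probes or their negatives one at a time, so that the tip follows $\sum_l\lfloor t\theta_l\rfloor w_l$ as $t$ runs from $0$ to $1$. The result is null. Its tip is within $2d\epsilon$ of $c$, and its errors are within $(2d+1)\epsilon$ of the segment $[0,c]$. They lie in $\Omega$ when $\epsilon$ is small.

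\emph{Step 2. For $z,y\in\Omega$, the vector $F((z-y)/2)$ is a limit of readings of probes with tip at $z$ and errors in $\Omega$.} By continuity we may take $y$ interior. Choose a null probe from Step 1 with tip at $c$ near $(z+y)/2$, and graft the elementary probe at $z-c$. The new errors are $z$ and $2c-z$, and the latter is near $y$. The reading is $F(z-c)$.

\emph{Step 3. For $z=(x,v)\in\Omega$ and a unit vector $\nu\in\R^d$, some probe with tip at $z$ and errors in $\Omega$ has a reading $\psi$ with}
\begin{equation}\label{serve}
|\psi|<r,\qquad\langle\nu,\psi+\omega^2x\rangle>0 .
\end{equation}
First let $d=1$. We claim that the values $f((z-y)/2)$, $y\in\Omega$, fall strictly on both sides of $-d\omega^2x$. By oddness assume $x\ge0$. The choice $y=(-X,0)$ gives a smaller value, by (\ref{slow}). A larger value is given by $y=z$ if $x>0$, and by $y=(X,0)$ if $x=0$.

For general $d$, the same argument applies on each axis $l$. It gives a point $y^{(l)}\in\Omega$, differing from $z$ only on that axis, for which $F((z-y^{(l)})/2)$ lies on axis $l$ with component $\phi^l$, and $\nu^l(\phi^l+d\omega^2x^l)>0$ unless $\nu^l=0$. Here superscripts denote components. Then
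\begin{align*}
&\sum_l\big\langle\nu,F((z-y^{(l)})/2)+\omega^2x\big\rangle\\
&\qquad=\sum_l\nu^l(\phi^l+d\omega^2x^l)>0 .
\end{align*}
Some term on the left is positive, and Step 2 gives (\ref{serve}).

\emph{Step 4. A finite team can supply its own probes.} The inequalities (\ref{serve}) persist under small changes of $\nu$, of the tip, and of the other errors. By compactness there are $\gamma,\eta>0$ and finitely many marked trees, with at most $m$ UAVs each, having the following property. For any $\eta$-dense set $S\subset\Omega$, each pair $(z,\nu)$ satisfies (\ref{serve}), with $\langle\nu,\psi+\omega^2x\rangle\ge\gamma$, for a probe on one of these trees whose UAVs outside the tip have errors in $S$.

The flow of $\ddot x=-\omega^2x$ consists of uniformly bounded linear bijections of $\Omega$. Hence there are finitely many nonzero orbits whose states are $\eta$-dense in $\Omega$ at every time. Assign a group of $Q$ UAVs to each orbit, and let $q$ be the resulting reference motion. At any time, the number of probes on the listed trees with errors among these states is at most a constant $J$, independent of $Q$.

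Let $Q>Jm$. Fix a time and a vector $\xi$ with $\sum_i|\xi_i|=1$. In each group, reserve the $Jm$ UAVs with the smallest $|\xi_i|$. The sum of $|\xi_i|$ over all reserved UAVs is at most $Jm/Q$. Every other UAV $i$ selects a probe for $(z_i,\xi_i/|\xi_i|)$, using any direction if $\xi_i=0$. Build one copy of each selected probe from reserved UAVs, all rooted at the target. Extend it by the UAVs that selected it. Link the unused reserved UAVs directly to the target.

In the resulting tree, the accelerations of reserved UAVs are bounded independently of $Q$. Thus, for a constant $C$,
\[
\sum_i\langle\xi_i,u_i+\omega^2x_i\rangle\ge\gamma\Big(1-\frac{Jm}Q\Big)-C\,\frac{Jm}Q ,
\]
which is positive for large $Q$. Lemma 1 gives a solution that stays in $\|z\|<r$ and does not tend to zero. This contradicts (S2). \hfill$\square$

\subsection{Recovering the controller}
Put $K^*s=(\kappa_1s,\kappa_2s)$, so that $KK^*s=s$ and $|K^*s|=|s|$. We use invariance of domain and two facts about the Brouwer degree on an open ball $D$ centered at $0\in\R^d$ \cite[Sections 4 and 5]{Deim}. By Borsuk's theorem, a continuous odd map with no zero on $\partial D$ has odd degree. By the product formula, if $b:\bar D\to\R^d$ and $\chi:\R^d\to\R^d$ are continuous and $\chi\circ b$ has no zero on $\partial D$, then
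\[
\deg(\chi\circ b,D,0)=\sum_O\deg(b,D,O)\deg(\chi,O,0),
\]
where $O$ runs over the bounded components of $\R^d\setminus b(\partial D)$. The intermediate space may be $\A$, which is homeomorphic to $\R^d$.

\medskip
\noindent{\bf Lemma 4.} Consider a probe with errors in $B_\epsilon$ and tip in $\ker K$.

(a) The probe is null.

(b) Let $i$ be a UAV outside the tip, on the path from the target to the tip. Let $\chi(b)$ be the reading when the branch at $i$ containing the tip is driven by $u_i=b$. Then the actual $u_i$ is an isolated zero of $\chi$.

\medskip
\noindent{\it Proof.} Replace each UAV error $z_j$ by $tz_j+K^*s$, with $t\in[0,1]$ and $s$ in a small ball $\bar D$. Then $K$ maps the tip to $s$, so by Lemma 3 the reading is nonzero for $s\ne0$. At $t=0$ the reading is odd in $s$. By homotopy, the reading $\psi(s)$ at $t=1$ has odd degree. It has a zero, which can only be $s=0$. This proves (a).

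At $t=1$, let $b(s)$ be the acceleration of $i$. Relative errors in the branch do not depend on $s$, so $\psi=\chi\circ b$. Some component $O$ contributes a nonzero term to the product formula. Then $O\subset b(D)$, and $O$ contains a zero of $\chi$. The only zero of $\chi$ in $b(D)$ is $b(0)$. Since $O$ is open, (b) follows. \hfill$\square$

\medskip
A \emph{meter} is a pendant chain of two UAVs, both with error $0$. Let $\chi_w(b)$ be the reading of a meter attached to a vertex with error $w$ and acceleration $b$. Let $b_w(y)$ be the acceleration of the first UAV in the path from the target with UAV errors $y,\,y-w,\,y-w$. Define $H(w)=b_w(w)$. Then $H$ is continuous, commutes with $\Gamma$, and vanishes at $0$.

\emph{Step 1. A meter fixes the acceleration of the UAV carrying it.} Choose $\delta<\epsilon/2$ with $|F|\le r$ on $\bar B_\delta$. By extension, $b_0=F$ there. The odd map $s\mapsto F(K^*s)$ has no zero on $|s|=\delta$, so its norm there exceeds $2\beta$ for some $\beta\in(0,r)$. Choose $\rho_0<\delta$ such that, for $w\in B_{\rho_0}$, we have $|H(w)|<\beta$ and $|b_w-b_0|<\beta$ on $\bar B_\delta$.

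Let $w\in B_{\rho_0}$, $|b|\le\beta$ and $\chi_w(b)=0$. By homotopy and Borsuk's theorem, $b=b_w(y)$ for some $y=K^*s\in B_\delta$. The path defining $b_w(y)$ is then a null probe, so $K(y-w)=0$. Move $y$ along the segment to $w$. By Lemma 4(b), $b_w(y)$ remains an isolated zero of the fixed map $\chi_w$, so it is constant. Hence $b=H(w)$.

Now take any tree with errors in $B_{\rho_0}$ in which UAV $j$ carries a meter, and scale all errors by $t\in[0,1]$. By Lemma 4(a), the meter has zero accelerations for every $t$. The acceleration of $j$ is continuous in $t$ and starts at $0$. Whenever its norm is at most $\beta$, it equals $H(tz_j)$, whose norm is less than $\beta$. So its norm never reaches $\beta$, and at $t=1$ we get $u_j=H(z_j)$.

\emph{Step 2. Rules with at least two neighbors.} We claim that for $k\ge2$ and $z,y_1,\dots,y_k\in B_{\rho_0}$,
\begin{equation}\label{flat}
\Phi\big(\{(y_j-z,H(y_j))\}_{j=1}^k\big)=H(z).
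\end{equation}
Take a UAV with error $z$ and $k$ neighboring UAVs with errors $y_j$. Give each neighbor a meter, and link the first neighbor to the target. By Step 1, the left side of (\ref{flat}) is the acceleration of the central UAV.

Regard the meter of the second neighbor as the tip. By Lemma 4(b), this acceleration is an isolated zero of a map that depends only on $z$ and $y_2$. By continuity, it does not depend on $y_1$. The left side of (\ref{flat}) is symmetric in the $y_j$, so it depends on none of them. Setting all $y_j=z$ and using Lemma 2(a) proves (\ref{flat}). The radius $\rho_0$ is the same for all $k$.

\emph{Step 3. The form of $H$.} Suppose a vertex with error $z$ and acceleration $H(z)$ drives a pendant chain of two UAVs with error $z+w$. By (\ref{flat}) and Lemma 2(a), both have acceleration $H(z+w)$. This value depends only on $H(z)$ and $w$. Hence
\[
H(z)=H(z')\ \Longrightarrow\ H(z+w)=H(z'+w)
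\]
when all four points lie in $B_{\rho_0}$. The case $z=0$ also shows that $H=F$ on $B_{\rho_0}$. By Lemmas 3 and 4(a), $H$ vanishes there exactly on $\ker K$. For $z,z'\in B_{\rho_0/2}$ we conclude that
\[
H(z)=H(z')\iff H(z'-z)=0\iff Kz=Kz' .
\]
Thus $H(z)=h(-Kz)$, where $h(s)=H(-K^*s)$ is continuous and injective for $|s|<\rho_0/2$. By invariance of domain, $h$ is a homeomorphism onto a neighborhood of $0$. It commutes with $\Gamma$.

\emph{Step 4. The rule with one neighbor.} Put $b=\Phi(\{(y-z,H(y))\})$. Choose $\rho_1\le\rho_0/8$ such that $b\in H(B_{\rho_0/8})$ for all $y,z\in B_{\rho_1}$. Then $b=H(z+w)$ with $|w|<\rho_0/4$.

Link a UAV with error $y$ to the target, to a meter, and to a leaf with error $z$. By Step 1 its acceleration is $H(y)$, so that of the leaf is $b$. Its equation reads
\[
\Phi(\{(-y,0),(-y,0),(z-y,b)\})=H(y).
\]
Now consider a second network. Its root has error $z$ and acceleration $b$, and its only child has error $y$ and carries two meters. The last equation, together with the meter equations of the first network, shows that $H(y)$ at the child and $0$ on the meters is a solution. By (\ref{flat}) and Lemma 2(a), so is $H(y+w)$ at the child and $H(w)$ on the meters. Uniqueness gives $H(w)=0$. Hence $Kw=0$ and $b=H(z)$. So (\ref{flat}) holds on $B_{\rho_1}$ for $k=1$ too.

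\emph{Step 5. Arbitrary graphs.} Every small $u_0$ equals $H(w)$ for some $|w|<\rho_1/2$. If $\|z\|<\rho_1/2$, then by (\ref{flat}) the values
\[
u_i=H(z_i+w)=h\big(h^{-1}(u_0)-Kz_i\big)
\]
solve (\ref{law}) on every connected graph. By (A2), they are the solution.

On each axis, $h$ restricts to the same odd injective function $h_1$. Replacing $(K,h)$ by $(-K,-h)$ if necessary, we may take $h_1$ increasing. Near zero, $f(x,v)=-h_1(s)$ with $s=\kappa_1x+\kappa_2v$, so Lemma 2(b) gives $\kappa_1>0$. Along $\ddot x=f(x,\dot x)$,
\[
\frac{d}{dt}\Big(\frac{\kappa_1v^2}2+\int_0^sh_1\Big)=-\kappa_2h_1(s)^2 .
\]
The bracket is positive definite, so convergence forces $\kappa_2>0$. Put $\lambda=\kappa_1/\kappa_2$ and replace $h(s)$ by $h(\kappa_2s)$. This gives (\ref{normal}) and proves Theorem 1. \hfill$\blacksquare$

\medskip
The necessity proof uses nonzero target accelerations only in Lemma 2(a). It uses switching only in Lemma 3, where the graphs are trees and the dwell time is positive.

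\section{Limitations of Memoryless Controllers}
\subsection{Finite-time convergence}
The map $h$ may have infinite slope at the origin, as fractional powers do. The next result shows that this cannot produce finite-time convergence.

\medskip
\noindent{\bf Theorem 2.} Let an admissible controller be scale-free, and let $u_0=0$. Release one UAV with zero velocity error and a sufficiently small nonzero position error along an axis. Then there is a solution whose error is never zero. Hence no admissible controller that is locally finite-time convergent for a single UAV is scale-free.

\medskip
\noindent{\bf Proof.} We consider solutions on the axis. Put $\sigma=x+v/\lambda$ and measure time in units of $1/\lambda$. By Theorem 1, near zero,
\[
\dot x=\sigma-x,\qquad\dot\sigma=\sigma-x-g(\sigma),
\]
with $g$ odd and increasing. A solution that reaches the origin can be continued by zero.

Take two solutions that agree at time $1/4$. Let $A$ and $S$ be the maxima on $[0,1/4]$ of their differences $|\Delta x|$ and $|\Delta\sigma|$. Integrating the first equation backward gives $A\le(A+S)/4$. Integrating the second forward, and using the monotonicity of $g$, gives $S\le|\Delta\sigma(0)|+(A+S)/4$. Therefore
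\begin{equation}\label{cone}
S\le\tfrac32|\Delta\sigma(0)|,\qquad A\le\tfrac12|\Delta\sigma(0)| .
\end{equation}
A solution released from rest has $\sigma(0)=x(0)\ne0$. Comparing it with the zero solution in (\ref{cone}) shows that it cannot reach the origin by time $1/4$.

Suppose that solutions released from arbitrarily small errors reach the origin later. Their last quarter units of time give solutions on $[0,1/4]$ that first vanish at $1/4$. These are arbitrarily small by (S1), and each has $\sigma(0)\ne0$ by (\ref{cone}). Using oddness, choose two of them, $z$ and $\tilde z$, with $0<\tilde\sigma(0)<\sigma(0)$. There is $t^*\in(0,1/4)$ with $\sigma(t^*)=\tilde\sigma(0)$. By (\ref{cone}), $\tilde z=z(t^*+\cdot)$. Then $\tilde z$ vanishes at $1/4-t^*$, a contradiction. \hfill$\blacksquare$

\medskip
\noindent{\bf Corollary 1.} Let $U=\infty$, and suppose that adding a constant to all neighbor accelerations adds that constant to $\Phi$. If the controller is admissible and scale-free, then for small errors its closed loop on every connected graph is
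\[
\ddot x_i+k\dot x_i+k\lambda x_i=0,\qquad k,\lambda>0 .
\]
In particular, (\ref{dutta}) is not scale-free for any $\tau\ne0$.

\medskip
\noindent{\bf Proof.} Uniqueness gives $u_i^G(z,u_0)=u_i^G(z,0)+u_0$. By (\ref{normal}), $h$ is additive near zero. Being continuous, it is linear there. It commutes with $\Gamma$ and increases on the axes, so it equals $kI$ with $k>0$. \hfill$\blacksquare$

\subsection{Controllers without acceleration exchange}
By Lemma 2(a), a scale-free controller must use the neighbors' accelerations. They are needed even if the target never accelerates.

\medskip
\noindent{\bf Theorem 3.} Suppose an admissible controller does not depend on the neighbors' accelerations. Then (S1) and (S2) cannot hold with a common radius for all $n$, even when they are required only for $u_0=0$.

\medskip
\noindent{\bf Proof.} Suppose they hold with radius $r$, and work on one axis. Let $f(z)$ now denote the acceleration of a UAV linked only to the target. The argument of Lemma 2(b), with $n=1$, gives $X\in(0,r/2)$ such that $f(x,0)<0$ on $(0,X]$.

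Consider four UAVs with $x_j=X\cos(\theta+j\pi/2)$ and $v_j=-\omega X\sin(\theta+j\pi/2)$. A \emph{move} attaches a chain of zero, one or two of them to the target. Its vector $u\in\R^4$ lists the accelerations in the chain, with zeros for the other UAVs.

Let $\omega=0$ and $\xi\ne0$. We claim that either $\langle\xi,x\rangle>0$ or some move has $\langle\xi,u\rangle>0$. Otherwise, the one-UAV moves give $\xi_jx_j\ge0$ for all $j$, and hence $\xi_j=0$ whenever $x_j\ne0$. If $x_j=0$, two other UAVs lie at $\pm X$. Placing $j$ behind one or the other gives it accelerations of both signs, so $\xi_j=0$ as well. This proves the claim.

By compactness, there is $\gamma>0$ such that for all small $\omega$, all $\theta$ and all unit $\xi$, either $\langle\xi,x\rangle\ge\gamma$ or some move has $\langle\xi,u\rangle\ge\gamma$. Fix such an $\omega\in(0,1)$ with $2\omega^2X<\gamma$. Using the empty move in the first case, we obtain $\gamma'>0$ such that some move always satisfies $\langle\xi,u+\omega^2x\rangle\ge\gamma'|\xi|$.

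Take $Q$ copies of the quadruple, with $\theta=\omega t$, and a vector $\xi$ with blocks satisfying $\sum_l|\xi^{(l)}|=1$. Reserve the copy with the smallest block, and let every other copy play its best move. Link the four reserved UAVs to the target. Behind each, chain all unused UAVs that have the same error. These receive zero acceleration because $\Phi$ is odd. The reserved UAVs have bounded accelerations. So the left side of (\ref{aim}) is at least $\gamma'(1-1/Q)-C/Q$, which is positive for large $Q$. Lemma 1 contradicts (S2). \hfill$\blacksquare$

\section{Connectivity under Bounded Inputs}
The form (\ref{normal}) can be realized globally. Let $h:\R^d\to\A$ act componentwise by an odd increasing homeomorphism, and put $s_i=v_i+\lambda x_i$. For positive link weights $a_{ij}$, define
\begin{equation}\label{new}
u_i=h\left(\frac{\sum_{j\in N_i}a_{ij}\,[\,h^{-1}(u_j)+s_j-s_i\,]}{\sum_{j\in N_i}a_{ij}}\right).
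\end{equation}
At each UAV, $h^{-1}(u_i)+s_i$ is then a weighted average of its values at the neighbors. By the maximum principle, it equals $h^{-1}(u_0)$ on any connected graph. So (\ref{normal}) holds for all errors.

For constant $u_0\in\A$, on each axis put $b=h^{-1}(u_0)$ and $\phi(s)=h(b)-h(b-s)$. The function $\lambda v^2/2+\int_0^s\phi$ has derivative $-\phi(s)^2$. It is positive definite and radially unbounded, uniformly for bounded $b$. This gives (S1), and LaSalle's principle gives global convergence. Thus (\ref{new}) with unit weights is admissible and scale-free. In particular, for $d=1$ every pair $(h,\lambda)$ allowed by Theorem 1 occurs.

We now allow time-varying target accelerations. As in \cite{Dutta}, two agents are linked when their distance is at most $R$, and the weights may depend on distance.

\medskip
\noindent{\bf Theorem 4.} Let $U<\infty$, and let $u_0(t)$ be measurable with components bounded in modulus by $\bar u<U$. Use (\ref{new}) with $h(s)=U\tanh(s/V)$, $V>0$, and put
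\[
\mu=\frac UV\,\mathrm{sech}^2\big(1+\mathrm{artanh}(\bar u/U)\big).
\]
Assume that $0<\lambda\le\mu/4$ and that $|v_i(0)|+2\lambda|x_i(0)|<V$ for all $i$. Assume also that the pairs whose initial and desired distances are both less than $R-4V/\mu$ form a connected graph on $\{0,\dots,n\}$. Then, for every $n$, none of these links is lost and the errors decay exponentially at rate $\lambda$. At all times, $u_i\in\A$ and $|v_i|<V$.

\medskip
\noindent{\bf Proof.} While the graph is connected and $|s_i|\le V$, formula (\ref{normal}) gives $u_i-u_0=-\Theta_i(t)s_i$, with $\Theta_i$ diagonal and $\Theta_i\ge\mu I$. Dropping the index,
\[
\dot x=s-\lambda x,\qquad\dot s=-(\Theta-\lambda I)s-\lambda^2x .
\]
Hence, almost everywhere,
\begin{align*}
\tfrac{d}{dt}(|s|+\lambda|x|)&\le-(\mu-2\lambda)|s|,\\
\tfrac{d}{dt}(|s|^2+\lambda^2|x|^2)&\le-2\lambda(|s|^2+\lambda^2|x|^2).
\end{align*}
The first inequality keeps $|s|+\lambda|x|$ below $V$, so $|s|<V$ and $|v|<V$. It also gives $\int|s|\,dt\le2V/\mu$. Therefore
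\[
|x_i(t)-e^{-\lambda t}x_i(0)|\le2V/\mu .
\]
It follows that $p_i(t)-p_j(t)$ is within $4V/\mu$ of a convex combination of $p_i(0)-p_j(0)$ and $P_i-P_j$. The designated links stay a fixed amount inside the range $R$, so the estimates hold for all time. The second inequality gives the decay rate. \hfill$\blacksquare$

\medskip
For fixed $\bar u/U$, the margin $4V/\mu$ has the order $V^2/U$ of a braking distance. Some margin is unavoidable with bounded accelerations \cite{YCS}. If the target's speed stays in $[v_{\min}+V,\,v_{\max}-V]$, all UAV speeds stay in $[v_{\min},v_{\max}]$.

\medskip
\noindent{\it Numerical example:} Take the range $R=300$ m and the formation radius $100$ m used in \cite{Dutta}. Let $\bar u=0.5$ m/s$^2$, $U=5$ m/s$^2$, $V=4$ m/s and $\lambda=0.005$ s$^{-1}$. Then $\mu\approx0.449$ s$^{-1}$, and the margin is below $36$ m. Theorem 4 covers any number of UAVs with initial position errors up to $300$ m and velocity errors below $1$ m/s, provided the initial links shorter than $264$ m form a connected graph.

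\subsection{Discussion}
Theorem 1 is local and does not classify controllers far from the formation. The negative results give no explicit bound on the team size at which a controller fails. They use externally chosen switching with no prescribed lower bound on the dwell time, so they do not settle the case in which links depend only on distance.

Controllers with memory, clocks, agent identities, absolute measurements, discontinuities or knowledge of $n$ lie outside the class. So do controllers with further messages, and these remove the obstruction. If the UAVs also relay estimates of $u_0$, $x_i$ and $v_i$ through the averaging used in (\ref{new}), each recovers these quantities exactly. It can then apply the finite-time feedback of \cite{BB} by itself.

\section{Conclusion}
We classified, near the formation, the symmetric continuous memoryless controllers that use relative states and neighbors' accelerations and that work for every team size under arbitrary connected switching. They are Ren's linear law expressed in a different acceleration variable. This freedom provides bounded inputs and, given an initial margin, preserved connectivity. It cannot provide finite-time convergence.

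\end{document}
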